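\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title[A short proof for the MLE in the GEV family]{A short proof of the asymptotic normality of the maximum likelihood estimator for the Generalized Extreme-Value distribution}
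\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
B\"ucher and Segers proved that the maximum likelihood estimator for the three-parameter Generalized Extreme-Value (GEV) distribution is strongly consistent and asymptotically normal whenever the shape parameter exceeds $-1/2$. We give a short, self-contained proof of their theorem. One estimate at complex values of the parameter bounds all derivatives of the log-density, whatever the sign of the shape parameter. A one-sided Taylor expansion then yields the rate of convergence and the limit distribution together. Neither empirical process theory nor differentiability in quadratic mean is needed.
\end{abstract}

\maketitle

\section{Introduction}

The textbook proof that a maximum likelihood estimator is asymptotically normal expands the log-likelihood on a fixed neighbourhood of the true parameter. If the support moves with the parameter, the log-likelihood need not even be finite on such a neighbourhood. This happens for the Generalized Extreme-Value (GEV) family, the standard model for block maxima. For $\theta = (\gamma,\mu,\sigma) \in \R \times \R \times (0,\infty)$, the GEV distribution lives on the interval $S_\theta = \{x \in \R : \sigma + \gamma(x-\mu) > 0\}$, where its distribution function is
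\begin{equation}
\label{eq:GEV}
  G_\theta(x) = \exp\bigl(-e^{-w_\theta(x)}\bigr),
  \qquad
  w_\theta(x) = \int_\mu^x \frac{\diff y}{\sigma + \gamma(y-\mu)}.
\end{equation}
In terms of $z = (x-\mu)/\sigma$, the integral equals $\gamma^{-1}\log(1+\gamma z)$ if $\gamma \ne 0$ and $z$ if $\gamma = 0$.

Likelihood inference for this family was studied by \citet{PW80} and \citet{Smi85}, and \citet{Dom15} established consistency for true shape $\gamma_0 > -1$ in the block maxima setting. The first complete proof of asymptotic normality for all $\gamma_0 > -1/2$ is due to \citet[Proposition~3.3]{BS17}. They show that the family is differentiable in quadratic mean, obtain the rate $n^{-1/2}$ from an auxiliary criterion function, and then identify the limit by means of bracketing entropy. Each of the last two steps requires its own Lipschitz condition. These conditions are checked separately for $\gamma_0 > 0$, $\gamma_0 = 0$ and $\gamma_0 < 0$, and on several pieces of the support.

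Later work has mainly widened the scope of the result. For block maxima that are only approximately GEV distributed, \citet{DF19} construct an asymptotically normal solution of the likelihood equations, unique within a shrinking neighbourhood. They use an expansion of the empirical quantile process together with bounds on the derivatives of the log-density. They also simplify the proof of differentiability in quadratic mean. \citet{ZS22} study uniqueness and global optimality of the estimator. \citet{CPR25} obtain asymptotic normality of the maximizer over a growing parameter set for block maxima of time series, again starting from the quantile process.

We return to the setting of \citet{BS17}, an independent sample from a GEV distribution, and prove their theorem by elementary means. The proof rests on two observations. First, $w_\theta(x)$ changes by at most $1$ when $\theta$ moves in a \emph{complex} ball of explicit radius $1/K(x)$ around the true value. Cauchy's inequalities then replace all estimates of individual derivatives, and the sign of $\gamma_0$ plays no role. Second, outside this ball it is enough to know that the density is bounded above. Beyond Cauchy's inequalities, we use only basic integration theory, the law of large numbers and the central limit theorem.

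Several ingredients are borrowed. The integral form of $w_\theta$ and the use of parameter neighbourhoods that depend on the observation are found in \citet{BS17}, as is the remark that, with high probability, all these neighbourhoods contain a ball of radius $C/\sqrt{n}$. The consistency argument is that of \citet{Wal49}. The comparison of the estimator with the maximizer of a quadratic follows the proof of Theorem~5.23 in \citet{vdV98}. A quadratic upper bound for the GEV log-likelihood on a fixed neighbourhood, with an unspecified curvature constant, appears in \citet[Theorem~3.5]{CPR25}. Analyticity has served as a regularity condition in likelihood theory before; see \citet{Sko90} and \citet{Tad09}.

Section~\ref{sec:mle} states a general criterion for asymptotic normality, which is proved in Appendix~\ref{app:mle}. Section~\ref{sec:GEV} applies it to the GEV family and Section~\ref{sec:GP} to the Generalized Pareto family. The two lemmas needed for these applications are in Appendix~\ref{app:GEV}.

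\section{Maximum likelihood estimator under local analyticity}
\label{sec:mle}

Consider probability densities $(p_\theta : \theta \in \Theta)$ with respect to a common measure, where $\Theta \subset \R^k$, and put $\ell_\theta = \log p_\theta \in [-\infty,\infty)$. Fix an interior point $\theta_0$ of $\Theta$. Let $P$ be the law with density $p_{\theta_0}$ and let $S = \{p_{\theta_0} > 0\}$. The observations $X_1, X_2, \ldots$ are independent with law $P$, and we write $Pf = \int f \, \diff P$ and $\Pn f = n^{-1}\sum_{i=1}^n f(X_i)$. A \emph{maximum likelihood estimator over $\Theta$} is a random element $\hat\theta_n$ of $\Theta$ at which $\theta \mapsto \Pn \ell_\theta$ is maximal.

We recall Cauchy's inequalities. Let $f$ be holomorphic on the Euclidean ball $\{\theta \in \CC^k : \norm{\theta-\theta_0} < 1/K\}$, with $\abs{f} \le M$ there. For $h \in \R^k$, let $D_h^j f$ be the $j$th derivative at $0$ of the function $\zeta \mapsto f(\theta_0 + \zeta h)$ of one complex variable. Then
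\begin{equation}
\label{eq:cauchy}
  \abs{D_h^j f}/j! \le M (K\norm{h})^j, \qquad j = 0, 1, 2, \ldots,
\end{equation}
and $f(\theta_0+h) = \sum_{j \ge 0} D_h^j f/j!$ if $K\norm{h} < 1$.

\begin{proposition}
\label{prop:mle}
Let $K, M : S \to [1,\infty)$ be measurable with $P(M^2K^2) < \infty$, and put
\[
  B(x) = \{\theta \in \CC^k : \norm{\theta-\theta_0} < 1/K(x)\}, \qquad x \in S.
\]
Suppose that:
\begin{enumerate}[(a)]
\item For every $x \in S$, the function $\theta \mapsto \ell_\theta(x)$ agrees on $\Theta \cap B(x)$ with a holomorphic function on $B(x)$ of modulus at most $M(x)$.
\item For every $x \in S$ and $\theta \in \Theta$, we have $\ell_\theta(x) \le M(x)$.
\item The gradient $\dot\ell_{\theta_0}$ and the Hessian $\ddot\ell_{\theta_0}$ of $\theta \mapsto \ell_\theta$ at $\theta_0$ satisfy $P\dot\ell_{\theta_0} = 0$ and $P\ddot\ell_{\theta_0} = -I_{\theta_0}$, where the Fisher information $I_{\theta_0} = P\dot\ell_{\theta_0}\dot\ell_{\theta_0}^T$ is non-singular.
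\end{enumerate}
If $\hat\theta_n$ is a maximum likelihood estimator over $\Theta$ and $\hat\theta_n \to \theta_0$ in probability, then
\begin{equation}
\label{eq:an}
  \sqrt{n}(\hat\theta_n - \theta_0)
  = I_{\theta_0}^{-1} \frac{1}{\sqrt{n}} \sum_{i=1}^n \dot\ell_{\theta_0}(X_i) + o_\Prob(1)
  \dto N_k(0, I_{\theta_0}^{-1}), \qquad n \to \infty.
\end{equation}
\end{proposition}

The expectations in (c) exist, because (a) and \eqref{eq:cauchy} give $\norm{\dot\ell_{\theta_0}} \le MK$ and, in operator norm, $\norm{\ddot\ell_{\theta_0}} \le 2MK^2$. The density $p_\theta(x)$ is allowed to vanish for $\theta$ outside $B(x)$, so the support may depend on the parameter. Compared with Proposition~2.1 in \citet{BS17}, we ask for more smoothness, but we do not assume a rate of convergence. The proof is in Appendix~\ref{app:mle}.

\subsection*{The role of one-sided bounds}

When the support moves, the remainder in the quadratic expansion of $\Pn\ell_\theta$ can equal $-\infty$ close to $\theta_0$. Its absolute value can therefore not be controlled on a fixed neighbourhood. But a negative remainder only makes a parameter value less likely. To show that $\hat\theta_n$ is close to the maximizer $\tilde\theta_n$ of the quadratic, we need an \emph{upper} bound for the remainder at $\hat\theta_n$ and a \emph{lower} bound at $\tilde\theta_n$. The upper bound holds on all of $\Theta$, thanks to (b). The lower bound is needed at a single point, which is explicit and within $O_\Prob(n^{-1/2})$ of $\theta_0$. This is why the rate of $\hat\theta_n$ does not have to be found first.

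\section{Maximum likelihood estimator for the GEV distribution}
\label{sec:GEV}

Now let $p_\theta$ be the GEV density, set to zero outside $S_\theta$. The function $w_\theta$ is an increasing bijection from $S_\theta$ onto $\R$, and $\sigma + \gamma(x-\mu) = \sigma e^{\gamma w_\theta(x)}$. Differentiation of \eqref{eq:GEV} in $x$ gives
\begin{equation}
\label{eq:ell}
  \ell_\theta(x) = -\log\sigma - (1+\gamma)\, w_\theta(x) - e^{-w_\theta(x)}, \qquad x \in S_\theta.
\end{equation}
Write $w_0 = w_{\theta_0}$. Under $P$, the variable $w_0$ has the Gumbel density $w \mapsto \exp(-w-e^{-w})$.

\begin{proposition}[Consistency]
\label{prop:cons}
Let $\Theta \subset (-1,\infty) \times \R \times (0,\infty)$ be compact and contain $\theta_0$. Then $\ell_\theta(x)$ is bounded above on $\Theta \times \R$, the likelihood attains its maximum on $\Theta$, and every sequence of maximum likelihood estimators over $\Theta$ converges to $\theta_0$ almost surely.
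\end{proposition}

\begin{proof}
As $\abs{w} \to \infty$, we have $-\log\sigma - (1+\gamma)w - e^{-w} \to -\infty$ uniformly on $\Theta$. This gives the upper bound. It also shows that $\theta \mapsto p_\theta(x)$ is continuous on $\Theta$, so that the maximum is attained. Indeed, continuity at $\theta$ is clear if $x \in S_\theta$. If $x \notin S_\theta$ and $\theta_m \to \theta$ with $x \in S_{\theta_m}$, then $\sigma_m \exp\{\gamma_m w_{\theta_m}(x)\} = \sigma_m + \gamma_m(x-\mu_m) \to 0$. Hence $\abs{w_{\theta_m}(x)} \to \infty$ and $p_{\theta_m}(x) \to 0$.

The rest is Wald's argument. The law $G_\theta$ determines $w_\theta$, hence its zero $\mu$ and the function $1/w_\theta'(x) = \sigma + \gamma(x-\mu)$, and hence $\theta$. Moreover, $P\abs{\ell_{\theta_0}} < \infty$ by \eqref{eq:ell}. Since $\log y \le 2(\sqrt{y}-1)$, we get
\[
  P\ell_\theta - P\ell_{\theta_0} \le -\int_\R \bigl(\sqrt{p_\theta} - \sqrt{p_{\theta_0}}\bigr)^2 \, \diff x < 0, \qquad \theta \in \Theta \setminus \{\theta_0\}.
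\]
By continuity and monotone convergence, each such $\theta$ has a relatively open neighbourhood $V \subset \Theta$ with $P \sup_{\theta' \in V} \ell_{\theta'} < P\ell_{\theta_0}$. Given $\eps > 0$, finitely many of these neighbourhoods cover $\{\theta \in \Theta : \norm{\theta-\theta_0} \ge \eps\}$. By the strong law of large numbers, almost surely, each of them satisfies $\Pn \sup_{\theta' \in V}\ell_{\theta'} < \Pn\ell_{\theta_0}$ for all large $n$. For such $n$, we have $\norm{\hat\theta_n - \theta_0} < \eps$.
\end{proof}

\begin{proposition}[Asymptotic normality]
\label{prop:an}
Let $X_1, X_2, \ldots$ be independent with law $G_{\theta_0}$, where $\theta_0 = (\gamma_0,\mu_0,\sigma_0)$ and $\gamma_0 > -1/2$. Let $\Theta \subset (-1,\infty) \times \R \times (0,\infty)$ be a compact set with $\theta_0$ in its interior. Then $I_{\theta_0}$ is finite and non-singular, and every sequence of maximum likelihood estimators over $\Theta$ satisfies $\hat\theta_n \to \theta_0$ almost surely and
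\[
  \sqrt{n}(\hat\theta_n - \theta_0)
  = I_{\theta_0}^{-1} \frac{1}{\sqrt{n}} \sum_{i=1}^n \dot\ell_{\theta_0}(X_i) + o_\Prob(1)
  \dto N_3(0, I_{\theta_0}^{-1}), \qquad n \to \infty.
\]
\end{proposition}

\begin{proof}
Replacing $x$ by $(x-\mu_0)/\sigma_0$ and $\theta$ by $(\gamma, (\mu-\mu_0)/\sigma_0, \sigma/\sigma_0)$ changes the log-density by a constant, and the assertion is invariant under this affine change of parameter. So assume that $\theta_0 = (\gamma_0,0,1)$. By Proposition~\ref{prop:cons}, it remains to verify the hypotheses of Proposition~\ref{prop:mle}. With $C \ge 1$ a sufficiently large constant, take
\begin{equation}
\label{eq:KM}
  K = 2\,(2 + \abs{\gamma_0} + \abs{w_0})^2\,(1 + e^{-\gamma_0 w_0}),
  \qquad
  M = C\,(1 + \abs{w_0} + e^{-w_0}).
\end{equation}
As $w_0 \to -\infty$, these functions grow at most exponentially in $\abs{w_0}$. As $w_0 \to +\infty$,
\begin{equation}
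\label{eq:growth}
  M^2K^2 = O\bigl(w_0^6\, e^{2\beta w_0}\bigr), \qquad \text{where } \beta = \max(0,-\gamma_0) < 1/2.
\end{equation}
Integration against the Gumbel density shows that $P(M^2K^2) < \infty$.

By Lemma~\ref{lem:w}, formula \eqref{eq:ell} holds for all real $\theta \in B(x)$, and $\theta \mapsto w_\theta(x)$ extends holomorphically to $B(x)$ with $\abs{w_\theta(x) - w_0(x)} \le 1$. The radius of $B(x)$ is less than $1/8$. With the principal logarithm, the right-hand side of \eqref{eq:ell} is therefore holomorphic on $B(x)$, with modulus at most
\[
  1 + (2+\abs{\gamma_0})(1+\abs{w_0(x)}) + e^{1-w_0(x)} \le M(x).
\]
This is (a). Condition (b) follows from the upper bound in Proposition~\ref{prop:cons}, and (c) is Lemma~\ref{lem:info}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:an} contains Proposition~3.3 of \citet{BS17}, in which $\Theta$ is a subset of $\{\gamma > -1/2\}$. The requirement that $\theta_0$ be interior to $\Theta$ is implicit in that statement and explicit in their Propositions~2.1 and~3.1, from which it is derived. Their side result on differentiability in quadratic mean is neither used nor reproved here.
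\end{remark}

\section{Maximum likelihood estimator for the Generalized Pareto distribution}
\label{sec:GP}

The Generalized Pareto distribution with parameter $(\gamma,\sigma)$ has distribution function $1-e^{-w}$ and log-density $-\log\sigma - (1+\gamma)w$ on $\{x > 0 : \sigma + \gamma x > 0\}$, where $w = w_{(\gamma,0,\sigma)}(x) > 0$. Here $w_0$ is standard exponential under $P$. The proofs of Section~\ref{sec:GEV} and Appendix~\ref{app:GEV} apply with $\mu$ fixed at $0$ and with $K$ and $M$ as in \eqref{eq:KM}. The only change is at the lower endpoint in Lemma~\ref{lem:info}: one takes $s = 0$ in \eqref{eq:diffG}, where the distribution function vanishes for all parameter values. Thus, if $\gamma_0 > -1/2$, maximum likelihood estimators over any compact neighbourhood of $(\gamma_0,\sigma_0)$ in $(-1,\infty) \times (0,\infty)$ are strongly consistent and satisfy \eqref{eq:an} with $k = 2$.

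\appendix

\section{Proof of Proposition~\ref{prop:mle}}
\label{app:mle}

For $\theta_0 + h \in \Theta$, define on $S$ the remainder
\[
  r_h = \ell_{\theta_0+h} - \ell_{\theta_0} - h^T\dot\ell_{\theta_0} - \tfrac12 h^T \ddot\ell_{\theta_0} h,
\]
and put $t = K\norm{h}$. Where $t \le 1/2$, condition (a) and \eqref{eq:cauchy} give $\abs{r_h} \le M\sum_{j \ge 3} t^j \le 2Mt^3$. Where $t > 1/2$, we bound the first term of $r_h$ by (b) and the other three by \eqref{eq:cauchy}, and find $r_h \le M(2+t+t^2) \le 11Mt^2$. With $R_\delta = 11MK^2\min(2K\delta,1)$, it follows that
\begin{equation}
\label{eq:rem}
  r_h \le \norm{h}^2 R_{\norm{h}} \quad \text{on } S,
  \qquad
  -r_h \le \norm{h}^2 R_{\norm{h}} \quad \text{on } \{K\norm{h} \le 1/2\}.
\end{equation}
The function $R_\delta$ is nondecreasing in $\delta$, and $PR_\delta \to 0$ as $\delta \downarrow 0$ by dominated convergence. For random $\delta_n \ge 0$ and fixed $\delta, \eta > 0$, Markov's inequality gives $\Prob(\Pn R_{\delta_n} > \eta) \le \Prob(\delta_n > \delta) + PR_\delta/\eta$. Hence
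\begin{equation}
\label{eq:small}
  \delta_n = o_\Prob(1) \quad \text{implies} \quad \Pn R_{\delta_n} = o_\Prob(1).
\end{equation}

Put $\hat h_n = \hat\theta_n - \theta_0$, $J_n = -\Pn\ddot\ell_{\theta_0}$ and $\tilde h_n = J_n^{-1}\Pn\dot\ell_{\theta_0}$, with $\tilde h_n = 0$ if $J_n$ is singular. By (c), the law of large numbers and the central limit theorem, $J_n \to I_{\theta_0}$ almost surely and
\begin{equation}
\label{eq:tilde}
  \sqrt{n}\,\tilde h_n = I_{\theta_0}^{-1}\sqrt{n}\,\Pn\dot\ell_{\theta_0} + o_\Prob(1) \dto N_k(0,I_{\theta_0}^{-1}).
\end{equation}
Further, $\max_{i \le n} K(X_i) = o_\Prob(\sqrt{n})$, because $PK^2 < \infty$ implies $nP(K > \eta\sqrt{n}) \to 0$ for every $\eta > 0$. So there is $\lambda > 0$ such that, with probability tending to one, all eigenvalues of $J_n$ exceed $2\lambda$, the point $\theta_0 + \tilde h_n$ lies in $\Theta$, and $K(X_i)\norm{\tilde h_n} \le 1/2$ for all $i \le n$. On that event, completing the square gives
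\[
  \Pn(\ell_{\theta_0+h} - \ell_{\theta_0})
  = \tfrac12 \tilde h_n^T J_n \tilde h_n - \tfrac12 (h-\tilde h_n)^T J_n (h-\tilde h_n) + \Pn r_h.
\]
The left-hand side is finite at $h = \tilde h_n$ and is at least as large at $h = \hat h_n$. By \eqref{eq:rem}, therefore,
\[
  \lambda\norm{\hat h_n - \tilde h_n}^2
  \le \Pn r_{\hat h_n} - \Pn r_{\tilde h_n}
  \le \norm{\hat h_n}^2\, \Pn R_{\norm{\hat h_n}} + \norm{\tilde h_n}^2\, \Pn R_{\norm{\tilde h_n}}.
\]
Both $\hat h_n$ and $\tilde h_n$ tend to zero in probability, so \eqref{eq:small} yields
\[
  \norm{\hat h_n - \tilde h_n}
  \le o_\Prob(1)\,\bigl(\norm{\hat h_n} + \norm{\tilde h_n}\bigr)
  \le o_\Prob(1)\,\bigl(\norm{\hat h_n - \tilde h_n} + 2\norm{\tilde h_n}\bigr).
\]
Moving the first term to the left, we obtain $\norm{\hat h_n - \tilde h_n} \le o_\Prob(1)\norm{\tilde h_n} = o_\Prob(n^{-1/2})$ with probability tending to one. Together with \eqref{eq:tilde}, this proves \eqref{eq:an}.
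\qed

\section{Analyticity and Fisher information of the GEV family}
\label{app:GEV}

Throughout, $\theta_0 = (\gamma_0,0,1)$ with $\gamma_0 > -1/2$, the function $K$ is given by \eqref{eq:KM}, and $B(x) \subset \CC^3$ is the open ball with centre $\theta_0$ and radius $1/K(x)$.

\begin{lemma}[Complex parameters]
\label{lem:w}
Let $x \in S_{\theta_0}$. Every real $\theta \in B(x)$ satisfies $\sigma > 0$ and $x \in S_\theta$. The function $\theta \mapsto w_\theta(x)$ extends holomorphically to $B(x)$, and $\abs{w_\theta(x) - w_0(x)} \le 1$ there.
\end{lemma}

\begin{proof}
Substituting $y = \mu + t(x-\mu)$ in \eqref{eq:GEV} gives
\begin{equation}
\label{eq:w}
  w_\theta(x) = \int_0^1 \frac{x-\mu}{d_\theta(t)} \, \diff t,
  \qquad d_\theta(t) = \sigma + \gamma(x-\mu)t.
\end{equation}
Write $w_0 = w_0(x)$, $A = 2 + \abs{\gamma_0} + \abs{w_0}$ and $E = 1 + e^{-\gamma_0 w_0}$, so that $K(x) = 2A^2E$. The function $d_0(t) = d_{\theta_0}(t) = 1 + \gamma_0 xt$ runs linearly from $1$ to $e^{\gamma_0 w_0}$, and $t/d_0(t)$ is increasing. Hence, for $t \in [0,1]$,
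\[
  0 < \frac{1}{d_0(t)} \le E,
  \qquad
  \frac{\abs{x}t}{d_0(t)} \le \frac{\abs{x}}{1+\gamma_0 x} = \biggl| \int_0^{w_0} e^{-\gamma_0 v} \, \diff v \biggr| \le \abs{w_0} E.
\]
Let $\theta \in B(x)$ and $\delta = \norm{\theta-\theta_0} < 1/(2A^2E)$. We have $d_\theta(t) - d_0(t) = (\sigma-1) - \gamma\mu t + (\gamma-\gamma_0)xt$ and $\abs{\gamma} \le 1 + \abs{\gamma_0}$, so
\[
  \abs{d_\theta(t) - d_0(t)} \le \delta\,(2 + \abs{\gamma_0} + \abs{x}t) \le \delta AE\, d_0(t) \le \tfrac12 d_0(t).
\]
For real $\theta$, this shows that $d_\theta(0)$ and $d_\theta(1)$ are positive, which is the first claim. For complex $\theta$, it shows that $\abs{d_\theta} \ge d_0/2$, so that \eqref{eq:w} is holomorphic on $B(x)$. Finally, since $\int_0^1 \abs{x}/d_0(t) \, \diff t = \abs{w_0}$,
\begin{align*}
  \abs{w_\theta(x) - w_0}
  &\le \int_0^1 \biggl( \frac{\abs{x}\,\abs{d_\theta(t) - d_0(t)}}{d_0(t)\,\abs{d_\theta(t)}} + \frac{\abs{\mu}}{\abs{d_\theta(t)}} \biggr) \diff t \\
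  &\le 2\delta AE\abs{w_0} + 2\delta E
  \le 2\delta A^2E < 1. \qedhere
\end{align*}
\end{proof}

\begin{lemma}[Fisher information]
\label{lem:info}
We have $P\dot\ell_{\theta_0} = 0$ and $P\ddot\ell_{\theta_0} = -I_{\theta_0}$, and $I_{\theta_0}$ is non-singular.
\end{lemma}

\begin{proof}
Fix a unit vector $h = (h_\gamma,h_\mu,h_\sigma) \in \R^3$ and let $j \in \{1,2\}$. On $S_{\theta_0}$,
\[
  D_h^1 p_\theta = (h^T\dot\ell_{\theta_0})\, p_{\theta_0},
  \qquad
  D_h^2 p_\theta = \{h^T\ddot\ell_{\theta_0}h + (h^T\dot\ell_{\theta_0})^2\}\, p_{\theta_0}.
\]
Both functions are integrable by condition (a) and the bound $P(M^2K^2) < \infty$, which were obtained in Section~\ref{sec:GEV} without the present lemma. For $s < x$ in $S_{\theta_0}$, the map $(\theta,y) \mapsto p_\theta(y)$ is smooth near the compact set $\{\theta_0\} \times [s,x]$, so that
\begin{equation}
\label{eq:diffG}
  \int_s^x D_h^j p_\theta(y) \, \diff y = D_h^j G_\theta(x) - D_h^j G_\theta(s).
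\end{equation}
By Lemma~\ref{lem:w}, $G_\theta(x) = e^{-u}$ extends holomorphically to $B(x)$, with $u = e^{-w_0(x)}e^{\xi}$ and $\abs{\xi} \le 1$. For such $\xi$, we have $\abs{e^\xi} < 3$ and $\operatorname{Re} e^\xi \ge e^{-1}\cos 1 > 1/6$. Also, $\abs{1-e^{-u}} \le \abs{u}$ when $\operatorname{Re} u \ge 0$. Applying \eqref{eq:cauchy} to $G_\theta(x)$ and to $1-G_\theta(x)$, we find
\[
  \abs{D_h^j G_\theta(x)} \le 2K(x)^2 \min\bigl\{ \exp(-e^{-w_0(x)}/6),\; 3e^{-w_0(x)} \bigr\}.
\]
By \eqref{eq:KM} and \eqref{eq:growth}, this bound tends to zero as $w_0(x) \to \pm\infty$, that is, at both ends of $S_{\theta_0}$. Thus \eqref{eq:diffG} gives $\int_{S_{\theta_0}} D_h^j p_\theta(y) \, \diff y = 0$. As $h$ is arbitrary and the matrices are symmetric, the two identities follow.

Suppose that $h^TI_{\theta_0}h = 0$. Then $D_h^1 p_\theta = 0$ almost everywhere on $S_{\theta_0}$. Letting $s$ tend to the lower endpoint in \eqref{eq:diffG}, we get $D_h^1 G_\theta(x) = 0$ for all $x \in S_{\theta_0}$. By \eqref{eq:GEV}, this means that
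\[
  0 = -D_h^1 w_\theta(x) = h_\mu + \int_0^x \frac{h_\sigma - \gamma_0 h_\mu + h_\gamma y}{(1+\gamma_0 y)^2} \, \diff y,
  \qquad x \in S_{\theta_0}.
\]
Letting $x \to 0$ gives $h_\mu = 0$, and differentiating in $x$ then gives $h_\sigma = h_\gamma = 0$. This contradicts $\norm{h} = 1$.
\end{proof}

\end{document}
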